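# TT-cross integration with relative accuracy for complex chains with randomly perturbed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillatory sum in $d$ dimensions can be exponentially smaller than the sum of the moduli of its terms. We prove that a tensor train built from a few fibres can nevertheless give such a sum with high *relative* accuracy. The integrand is the exponential of a sum of complex pair interactions, of any fixed strength, that decay as $|i-j|^{-\alpha}$ with $\alpha>2$. Interactions of adjacent variables are unrestricted, and the mode size is fixed. The weights are arbitrary, apart from independent random phases of any fixed positive amplitude. Relative error $\varepsilon$ is reached with probability $1-\delta$ at ranks $\mathcal O((d^2/\varepsilon\delta)^p)$, for any $p>1/(\alpha-2)$, from entries with $\mathcal O(\log(d/\varepsilon\delta))$ correct digits.

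If adjacent interactions are also bounded, we obtain polynomial bounds for the two-sided TT-cross formula with truncated inverses ($\alpha>4$), and for integrals over a cube with smooth interactions and Gaussian perturbations of the weights ($\alpha>2$). The summation problem is NP-hard without the random phases. For $\alpha<2$ it is NP-hard with them, under randomized reductions. Linear quadrature rules need $e^{c\sqrt d}$ nodes.

*Keywords:* tensor trains, cross approximation, multidimensional integration, sign problem, smoothed analysis.

## 1. Introduction

Tensor-product quadrature rules, partition functions and discretized path integrals are sums of the form

$$\sum_{x_1,\dots,x_d=0}^{n-1}A(x_1,\dots,x_d)\,w_1(x_1)\cdots w_d(x_d).\tag{1}$$

For large $d$ there are too many terms to add, and the usual remedy is sampling. If the terms are complex, they may cancel down to a fraction $e^{-cd}$ of the sum of their moduli, and sampling becomes exponentially expensive. This is the *sign problem*, which is NP-hard in general [19].

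The sum takes only $\mathcal O(dnr^2)$ operations if $A$ is a *tensor train* (TT), that is, a product $G_1(x_1)\cdots G_d(x_d)$ of matrices, called carriages, whose sizes (ranks) are at most $r$. The TT-cross method of Oseledets and Tyrtyshnikov [11] constructs a train from a small set of entries of $A$. Table 3 of that paper contains a remarkable result. The integral of $\sin(x_1+\dots+x_d)$ in dimension 4000, about $10^{-73}$, is obtained with relative error about $2\cdot10^{-10}$ from function values of order one.

The sine is a special case: its ranks are exactly 2, and its carriages can be taken to be rotations, whose integrals are multiples of rotations. Experiments with Feynman diagrams [10] suggest, however, that cross methods tolerate cancellation much more widely. We ask whether this can be proved for integrands that are only approximately of low rank.

The error bounds for TT-cross in [15,12,13,16] are in the Chebyshev or Frobenius norm, and a polynomially small error in these norms does not suffice. Take $n=2$, $A\equiv1$ and the rank-two train $\widetilde A=1+\varepsilon(-1)^{x_1+\dots+x_d}$. For the weights $w_k=(1,-e^{\mathrm i\xi_k})$ with $0<|\xi_k|\le\sigma<\pi/2$, the relative error in (1) is at least $\varepsilon\cot^d(\sigma/2)$. The same objection applies to polynomial-rank approximations of long-range chains in norm [7].

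A different approach to complex sums is Taylor expansion of the logarithm [2]. It requires a zero-free region that joins the given instance to an easy one. For random instances it has been applied under a bias towards positivity [5,6].

Our main class of tensors is

$$A(x)=\exp\Big(\sum_i\Phi_i(x_i)+\sum_{i<j}\Phi_{ij}(x_i,x_j)\Big),\qquad J_{ij}:=\max|\Phi_{ij}|,\tag{2}$$

with complex $\Phi_i,\Phi_{ij}$ and

$$J_{ij}\le\beta\,(j-i)^{-\alpha}\quad\text{for }j-i\ge2.\tag{3}$$

Long-range spin chains with complex parameters have the form (2), as do real-time path sums with memory [9]. The constant $\beta$ need not be small. Dropping all interactions beyond a range $q$ gives transfer matrices of size $n^q$, but may change the exponent by an amount of order $dq^{1-\alpha}$. So this does not give a polynomial algorithm even when there is no cancellation.

We show that for $\alpha>2$ and fixed $n$, *cancellation does no harm for most weights near any given ones*. A deterministic algorithm builds one train of polynomial rank from fibres of $A$. If the phases of the weights are perturbed at random, as in smoothed analysis [18], this train gives (1) with high relative accuracy and high probability (Theorem 3.2). No lower bound on the sum and no zero-free region is assumed. We know of no earlier polynomial algorithm for this problem. The threshold $\alpha=2$, familiar from the theory of phase transitions in chains [14,4], cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 5.1).

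Section 2 finds a measure of error that controls the relative error of most sums. Section 3 shows that cross approximations are accurate in this measure. Section 4 treats continuous variables, and Section 5 gives lower bounds. All our index sets are prescribed in advance; we do not analyse their selection by *maxvol*.

Throughout, $d\ge2$ and $0<\varepsilon,\delta<1$. Products and quotients of tensors are entrywise, and a tensor is identified with the operator of multiplication by it. We write $x_{\le k}=(x_1,\dots,x_k)$, and $\|\cdot\|_2$ is the spectral norm. Arithmetic operations are exact.

## 2. Relative error of a sum with random phases

Fix $0<\sigma\le\pi$. Let $\xi_k(j)$, $j=1,\dots,n-1$, be independent and uniform on $[-\sigma,\sigma]$, and let $\xi_k(0)=0$. For a tensor $W$ put

$$Z(W)=\sum_xW(x)\exp\Big(\mathrm i\sum_k\xi_k(x_k)\Big).$$

The sum (1) with perturbed weights is $Z(WA)$ for $W=w_1\otimes\dots\otimes w_d$. For $n=2$, $Z$ is simply the Fourier transform at a frequency drawn from a cube of side $2\sigma$.

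We use the anchored expansion of a tensor (see [8]). For a multi-index $a$, let $\operatorname{supp}a=\{i:a_i\ne0\}$ and let $|a|$ be the size of this set. Write $b\preceq a$ if $b$ is obtained from $a$ by setting some components to zero. Let $\chi_a(x)$ equal 1 if $a\preceq x$ and 0 otherwise. Then

$$F=\sum_a\widehat F(a)\chi_a,\qquad\widehat F(a)=\sum_{b\preceq a}(-1)^{|a|-|b|}F(b).\tag{4}$$

For $0<s<1$ define

$$\|F\|=\sum_a\rho^{|a|}\,|\widehat F(a)|^s,\qquad\rho=\frac{\pi}{\sigma(1-s)}\ge1.$$

This quantity is subadditive. It is also submultiplicative, since $\chi_a\chi_b$ is either zero or a basis tensor $\chi_c$ with $\operatorname{supp}c=\operatorname{supp}a\cup\operatorname{supp}b$.

The next estimate is an analogue of the fractional moment bound of Aizenman and Molchanov [1] for random operators. Its right-hand side does not depend on $W$.

**Theorem 2.1.** *For any tensors $W\ne0$ and $F$, we have $Z(W)\ne0$ almost surely and*

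$$\mathbb E\left|\frac{Z(WF)}{Z(W)}\right|^s\le\|F\|.$$

**Proof.** $Z(W)$ is a nonzero trigonometric polynomial in the phases, which gives the first claim. Since $t^s$ is subadditive, it suffices to prove the second for $F=\chi_a$. We use induction on $|a|$. The cases $a=0$ and $W\chi_a=0$ are trivial.

Otherwise choose $k\in\operatorname{supp}a$ and put $\xi=\xi_k(a_k)$. Let $W'$ agree with $W$ where $x_k=a_k$ and vanish elsewhere, and let $a'$ be $a$ with the $k$th component set to zero. Then $W'\ne0$ and

$$\frac{Z(W\chi_a)}{Z(W)}=\frac{Z(W'\chi_{a'})}{Z(W')}\cdot\frac{Z(W')}{Z(W)}.$$

The first factor does not depend on $\xi$. The second has modulus $|e^{\mathrm i\xi}-z|^{-1}$, where $z$ does not depend on $\xi$. Since $|e^{\mathrm i\xi}-z|\ge|\sin(\xi-\arg z)|$, the mean over $\xi$ of its $s$th power is at most

$$\frac1{2\sigma}\int_{-\pi}^{\pi}|\sin t|^{-s}dt\le\frac2\sigma\int_0^{\pi/2}(2t/\pi)^{-s}dt=\rho .$$

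Now apply the induction hypothesis to $W'$ and $a'$. □

Take $WA$ in place of $W$, put $F=\widetilde A/A-1$, and use Markov's inequality together with $\varepsilon\le\varepsilon^s$. This gives the following.

**Corollary 2.1.** *Let $A$ have no zero entries, let $\|\widetilde A/A-1\|\le\varepsilon\delta$, and let $W\neq0$. If these tensors do not depend on the phases, then*

$$\mathbb P\big\{\,|Z(W\widetilde A)-Z(WA)|<\varepsilon\,|Z(WA)|\,\big\}\ge1-\delta.\tag{5}$$

If $\widetilde A$ is a train, then $Z(W\widetilde A)$ is cheap to compute for product weights, and more generally for any $W$ given as a train. Such a $W$ may contain hard constraints or a factor like the sine above.

## 3. Cross approximation with small relative error

### 3.1. A tensor train from fibres

Let $A$ be any tensor without zero entries. Put $B_k(x)=A(x_{\le k},0,\dots,0)$ for $k\ge1$, $B_0=1$, and $g_k=B_k/B_{k-1}$. Then $A=g_1\cdots g_d$. This product is not yet a train of low rank, since $g_k$ depends on all preceding indices. We shall interpolate in these indices at every cut.

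Choose an integer $t_0\ge0$ and a sequence $1\le\lambda(1)\le\lambda(2)\le\cdots$ with $\lambda(t)=1$ for $t\le t_0$. Set

$$\lambda_k(a)=\prod_{i\in\operatorname{supp}a,\ i\le k}\lambda(k+1-i),\qquad\|F\|_k=\sum_a\rho^{|a|}\lambda_k(a)|\widehat F(a)|^s .$$

These quantities are subadditive and submultiplicative, and $\|F\|=\|F\|_0\le\dots\le\|F\|_d$.

At the $k$th cut write $x=(u,v,y)$, where $y=x_{>k}$ and $v$ consists of the last $\min(t_0,k)$ components of $x_{\le k}$. The interaction between $u$ and $y$ is measured by the *cross ratio*

$$K_k(x)=\frac{A(u,v,y)\,A(0,v,0)}{A(u,v,0)\,A(0,v,y)}.$$

Our only assumption in this subsection is that, for some $M\ge1$,

$$\|K_k\|_k\le M,\qquad\|1/K_k\|_k\le M,\qquad1\le k<d.\tag{6}$$

Given thresholds $N_k\ge1$, define the left index sets

$$\mathcal I_k=\{a=(a_1,\dots,a_k):\lambda_k(a)\le N_k\},\qquad r=\max_k|\mathcal I_k|,$$

and let $\mathcal I_0$ consist of the empty multi-index. Sets of this type are standard in sparse approximation [3]. Let $P_k$ delete from (4) the terms with $\lambda_k(a)>N_k$. Since $\mathcal I_k$ is downward closed under $\preceq$, (4) gives

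$$(P_kF)(x)=\sum_{b\in\mathcal I_k}\ell_{k,b}(x_{\le k})F(b,x_{>k}),\qquad\ell_{k,b}=\sum_{c\in\mathcal I_k,\ c\succeq b}(-1)^{|c|-|b|}\chi_c .$$

To allow for errors in the data, replace $g_k$ by $\tilde g_k=(1+\theta_k)g_k$, where $\theta_k$ depends on $x_{\le k}$. Our approximation is

$$\widetilde A=\tilde g_1P_1\big(\tilde g_2P_2(\cdots P_{d-1}\tilde g_d)\big).\tag{7}$$

Substituting the formula for $P_k$, we see that (7) is a train with the carriages

$$G_k(a,x_k,b)=\tilde g_k(a,x_k)\,\ell_{k,b}(a,x_k)\quad(k<d),\qquad G_d(a,x_d)=\tilde g_d(a,x_d),\tag{8}$$

where $a\in\mathcal I_{k-1}$ and $b\in\mathcal I_k$. Only the fibres $A(a,:,0,\dots,0)$ enter.

An estimate that passes through the cuts in turn loses a constant factor at each of them. We avoid this with a balanced splitting, as Savostyanov [15] and Osinsky [12] do for the Chebyshev norm, and let the threshold depend on the level of the cut. Let $h(k)$ be the exponent of 2 in $k$. For a target accuracy $0<\zeta\le1$ put

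$$L=\lceil\log_2d\rceil,\qquad e_h=\zeta\,(4M^2)^{h-L},\qquad N_k=1/e_{h(k)}.\tag{9}$$

**Lemma 3.1.** *Let $\|\cdot\|_0\le\dots\le\|\cdot\|_d$ be subadditive. Let linear operators $\Theta_k$ and $\Pi_k$ satisfy $\|\Theta_kF-F\|_0\le e_0\|F\|_0$ and*

$$\begin{aligned}\|\Pi_kF\|_0&\le M^2\|F\|_0,&\|\Pi_kF\|_k&\le M^2\|F\|_k,\\ \|\Pi_kF-F\|_0&\le M^2N_k^{-1}\|F\|_k,\qquad&\|\Pi_kF\|_k&\le M^2N_k\|F\|_0,\end{aligned}\tag{10}$$

*with the parameters (9). Then*

$$\|\Theta_1\Pi_1\Theta_2\cdots\Pi_{d-1}\Theta_dF-F\|_0\le\zeta\|F\|_d.$$

**Proof.** Call $(l,m)$ a *block of level $h$* if $0\le l<d$, $2^h$ divides $l$, and $m=\min(l+2^h,d)$. Put $S_{l,m}=\Theta_{l+1}\Pi_{l+1}\cdots\Pi_{m-1}\Theta_m$. We prove that

$$\|S_{l,m}F-F\|_0\le e_h\|F\|_m$$

for all blocks of level $h$. The case $h=L$ is the lemma, and the case $h=0$ follows from the assumption on $\Theta_k$.

A block of level $h+1$ either is a block of level $h$ or splits into two such blocks at $k=l+2^h$. In the second case $N_k=1/e_h$ and $S_{l,m}=S_{l,k}\Pi_kS_{k,m}$. With $E=S_{k,m}F-F$ we have

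$$S_{l,m}F-F=(S_{l,k}-I)\Pi_kF+(S_{l,k}-I)\Pi_kE+\Pi_kE+(\Pi_k-I)F.$$

By induction and (10), the four terms are bounded by $\|F\|_m$ times

$$M^2e_h,\qquad M^2N_ke_h^2,\qquad M^2e_h,\qquad M^2/N_k.$$

These add up to $4M^2e_h=e_{h+1}$. □

We apply the lemma to (7). With $\Theta_k=1+\theta_k$,

$$\widetilde A=\Theta_1(B_1P_1B_1^{-1})\Theta_2\cdots(B_{d-1}P_{d-1}B_{d-1}^{-1})\Theta_dA.$$

The quotient $A/B_k$ equals $K_k$ times a function of $(v,y)$. This function commutes with $P_k$, which acts on $u$ alone. Therefore

$$\widetilde A/A=\Theta_1\Pi_1\Theta_2\cdots\Pi_{d-1}\Theta_d\,1,\qquad\Pi_k=K_k^{-1}P_kK_k.\tag{11}$$

By its definition, $P_k$ satisfies (10) with 1 in place of $M^2$. Hence $\Pi_k$ satisfies (10), by (6) and submultiplicativity.

Next suppose that the values of $g_k$ used in (8) have relative errors at most $\mu$. They lie on the downward closed set $\mathcal I_{k-1}\times\{0,\dots,n-1\}$, which has at most $nr$ elements. We may take for $\theta_k$ the interpolant of the errors whose coefficients (4) are supported on this set. For $a$ in the set, $|\widehat\theta_k(a)|\le2^{|a|}\mu$ and $2^{|a|}\le nr$. Thus $\|\theta_k\|\le\mu^s(nr)^{2+\log_2\rho}$.

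Finally, $|\mathcal I_k|\le\sum_a(N_k/\lambda_k(a))^p$ for every $p>0$, and this sum factorizes over the modes. We arrive at the following result.

**Theorem 3.1.** *Let $A$ have no zero entries and satisfy (6), and choose the thresholds by (9). If the values of $g_k$ have relative errors at most $\mu$, where $\mu^s(nr)^{2+\log_2\rho}\le e_0$, then the train (8) satisfies $\|\widetilde A/A-1\|\le\zeta$. It uses at most $dnr$ entries of $A$, and for every $p>0$*

$$r\le e_0^{-p}\prod_{t=1}^d\big(1+(n-1)\lambda(t)^{-p}\big).\tag{12}$$

The resulting summation method is Algorithm 1. Forming the carriages takes $\mathcal O(dnr^3)$ operations, and each set of weights then takes $\mathcal O(dnr^2)$.

---

**Algorithm 1.** Summation from fibres

**Require:** a procedure for the entries of $A$; weights $w_k$, including their phases; parameters $\lambda,M,\zeta$.
**Ensure:** an approximation $Q$ to the sum (1).

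1. Form the sets $\mathcal I_k$ from (9), and set $c:=1$.
2. **for** $k=1$ **to** $d$ **do**
3. &emsp;Evaluate the fibres $A(a,:,0,\dots,0)$, $a\in\mathcal I_{k-1}$.
4. &emsp;Form $G_k$ by (8).
5. &emsp;Update the row vector $c:=\sum_jw_k(j)\,c\,G_k(:,j,:)$.
6. **end for**
7. $Q:=c$.

---

### 3.2. Pair interactions

The strong interactions near a cut can be absorbed in the buffer $v$. For this reason, in cases (a) and (b) below the strength $\beta$ does not affect the power of $d$.

**Theorem 3.2.** *Let $A$ have the form (2), with arbitrary $\Phi_i$ and $\Phi_{i,i+1}$. In each of the following cases the parameters can be chosen so that the train (8) satisfies (5) for every $W\ne0$.*

(a) *If (3) holds with $\alpha>2$, then for any $p>1/(\alpha-2)$*

$$r\le C\Big(\frac{d^2}{\varepsilon\delta}\Big)^p,\qquad C=C(n,\alpha,\beta,\sigma,p).$$

*It suffices to know the entries to $\mathcal O(\log(d/\varepsilon\delta))$ significant digits, with errors that do not depend on the phases.*

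(b) *If $J_{ij}\le\beta e^{-\kappa(j-i)}$ for $j-i\ge2$, where $\kappa>0$, then for any $p>0$*

$$r\le C\sigma^{-c}\Big(\frac d{\varepsilon\delta}\Big)^p,\qquad C=C(n,\kappa,\beta,p),\quad c=c(n,\kappa).$$

(c) *If $J_{ij}\le\beta$ for $j-i\ge2$ and $\sum_{i<k<j}J_{ij}\le B$ for all $k$, then*

$$r\le\exp\big(C(1+B)\log^4(d/\varepsilon\delta)\big),\qquad C=C(n,\beta,\sigma).$$

**Proof.** Take $\zeta=\varepsilon\delta$ and $t_0\ge1$. By Theorem 3.1 and Corollary 2.1, we only have to estimate $M$ and $r$.

All terms of (2) cancel in $K_k$ except those that join $u$ to $y$. Thus $K_k=\prod_{i\le k-t_0,\ j>k}e^{\Psi_{ij}}$, where

$$\Psi_{ij}=\Phi_{ij}(x_i,x_j)-\Phi_{ij}(x_i,0)-\Phi_{ij}(0,x_j)+\Phi_{ij}(0,0).$$

The functions $e^{\pm\Psi_{ij}}-1$ vanish if $x_i=0$ or $x_j=0$. So each has at most $(n-1)^2$ nonzero coefficients, all with support $\{i,j\}$ and of modulus at most $e^{4J_{ij}}-1$. Hence (6) holds with

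$$\log M=C_1\rho^2\max_k\sum_{i\le k-t_0,\ j>k}\lambda(k+1-i)\,J_{ij}^s,\qquad C_1=C_1(n,\beta),\tag{13}$$

and with any larger $M$.

(a) Choose $s<1$, $\eta$ and $p'$ with $1/p<1/p'<\eta<s\alpha-2$. Let $\lambda(t)=t^\eta$ for $t>t_0$. The sum in (13) is $\mathcal O(\sum_{t>t_0}t^{\eta+1-s\alpha})$, which tends to zero as $t_0\to\infty$. We can therefore fix $t_0$ and $M$, independently of $d$, with $p'(1+\log_2M)\le p$. Now

$$1/e_0\le(2d)^{2+2\log_2M}/(\varepsilon\delta).$$

Apply (12) with the exponent $p'$. The product is bounded since $\eta p'>1$, and the bound on $r$ follows. The condition on $\mu$ in Theorem 3.1 holds when $1/\mu$ is a sufficiently large fixed power of $d/\varepsilon\delta$.

(b) Take $s=1/2$ and $\lambda(t)=e^{\kappa(t-t_0)/4}$ for $t>t_0$. The right-hand side of (13) is $\mathcal O(\sigma^{-2}e^{-\kappa t_0/2})$, so $M=2$ is admissible with $t_0=(4/\kappa)\log(1/\sigma)+\mathcal O(1)$. Then $1/e_0\le(2d)^4/(\varepsilon\delta)$. Apply (12) with the exponent $p/4$; the product is $\mathcal O(n^{t_0})$.

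(c) Put $q=\max(2,\log d)$, $s=1-1/q$, $t_0=1$ and $\lambda(t)=2$ for $t\ge2$. Then $\rho=\pi q/\sigma$, and $J^s\le e^2\max(J,d^{-2})$ for all $J\ge0$. By (13), $\log M=\mathcal O((1+B)q^2)$. A member of $\mathcal I_k$ has at most $\log_2(1/e_0)$ nonzero components before the last one. Therefore $r\le n(dn)^{\log_2(1/e_0)}$, and (9) gives the claim. □

In case (b) the cost is almost linear in $d$ and polynomial in $1/\sigma$. Case (c) requires no decay. It covers (3) with $\alpha=2$, where $B=\mathcal O(\log d)$, at quasi-polynomial cost.

### 3.3. The two-sided formula

The carriages (8) use a single right multi-index. We now turn to the two-sided TT-cross formula

$$\widetilde A(x)=A(x_1,\mathcal J_1)\,U_1\,A(\mathcal I_1,x_2,\mathcal J_2)\,U_2\cdots U_{d-1}\,A(\mathcal I_{d-1},x_d).\tag{14}$$

In [11], $U_k$ is the inverse of the intersection matrix $A(\mathcal I_k,\mathcal J_k)$. As in [12,13] we truncate the inverse, but we do so after a scaling and a triangular change of basis.

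Normalize $A(0)=1$. Let $t_k(i)$ be $k+1-i$ for $i\le k$ and $i-k$ for $i>k$, and put $\pi_k(a)=\prod_{i\in\operatorname{supp}a}t_k(i)$. In this subsection $\mathcal I_k$ and $\mathcal J_k$ are the sets of left and right multi-indices with $\pi_k\le N$.

Let $\Delta_{\mathcal I_k}$ be the triangular matrix that maps the values of a function $F$ on $\mathcal I_k$ to the numbers $\pi_k(a)^\eta\widehat F(a)$, $a\in\mathcal I_k$. Define $\Delta_{\mathcal J_k}$ likewise, and put

$$L_k=\Delta_{\mathcal I_k}\operatorname{diag}(A(\mathcal I_k,0))^{-1},\qquad R_k=\operatorname{diag}(A(0,\mathcal J_k))^{-1}\Delta_{\mathcal J_k}^\top,$$

$$U_k=R_k\big(L_kA(\mathcal I_k,\mathcal J_k)R_k\big)^\dagger_{\tau_k}L_k.\tag{15}$$

Here $(\cdot)^\dagger_\tau$ is the pseudoinverse after the singular values not exceeding $\tau$ are discarded. If the intersection is square and nothing is discarded, then $U_k$ is its inverse.

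**Theorem 3.3.** *Let $A$ have the form (2), with $J_{ij}\le\beta(j-i)^{-\alpha}$ for all $i<j$ and $\alpha>4$. There are $\eta,N,\tau_k$, depending only on $n,\alpha,\beta,\sigma,d,\varepsilon\delta$, for which*

$$|\mathcal I_k|,|\mathcal J_k|\le(d/\varepsilon\delta)^{C},\qquad C=C(n,\alpha,\beta,\sigma),$$

*and the train (14), (15), built from exact entries, satisfies (5) for every $W\neq0$.*

**Proof.** Choose $s<1$ and $\eta'>\eta>1/s$ with $s(\alpha-2\eta')>2$. Let $K_k$ be the cross ratio with $t_0=0$. For $i\le k<j$ we have $t_k(i)t_k(j)\le(j-i)^2$, and at most $q$ such pairs have $j-i=q$. The argument for (13) therefore gives an $M$, independent of $d$, such that

$$\sum_a(2\rho)^{|a|}\big(\pi_k(a)^{\eta'}|\widehat F(a)|\big)^s\le M\quad\text{for }F=K_k^{\pm1}.\tag{16}$$

Put $C_0=\prod_{t\ge1}(1+(n-1)\rho t^{-\eta s})<\infty$, and replace (9) by

$$e_h=\varepsilon\delta\,(10C_0^2M^3)^{h-L},\qquad\tau_k^s=e_{h(k)},\qquad N^{s(\eta'-\eta)}=M/e_0.$$

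As in (12), the index sets have $\mathcal O(N^2)$ elements, which is the required size.

*A measure of error for a block.* Given $l<m$, split a multi-index as $(a,c,b)$ after positions $l$ and $m$. For a tensor $F$ define

$$F_c=\big[\pi_l(a)^\eta\widehat F(a,c,b)\pi_m(b)^\eta\big]_{a,b},\qquad|F|_{l,m}=\sum_c\rho^{|c|}\|F_c\|_2^s.$$

Then $|F|_{0,d}=\|F\|$. Consider multiplication of $F$ by the indicator of $x_i=j$, where $j\ne0$. If $l<i\le m$, it increases $|F|_{l,m}$ by a factor of at most $\rho$. If $i\le l$, it multiplies every $F_c$ on the left by a matrix of norm $(1+t_l(i)^{2\eta})^{1/2}$. For $l\le k\le m$ this norm is at most $\sqrt2\,t_k(i)^\eta$. The case $i>m$ is symmetric. Hence (16) gives

$$|K_k^{\pm1}F|_{l,m}\le M|F|_{l,m},\qquad l\le k\le m.\tag{17}$$

*One cut.* Fix $k$. Call $\mathsf F=[\pi_k(a)^\eta\widehat F(a,b)\pi_k(b)^\eta]$ the matrix of $F$, the multi-index being split after position $k$. Let $\mathsf K$ be the matrix of $K_k$, and let $\mathsf K_0$ be its restriction to $\mathcal I_k\times\mathcal J_k$, padded with zeros. This restriction equals $L_kA(\mathcal I_k,\mathcal J_k)R_k$. Put $V=(\mathsf K_0)^\dagger_{\tau_k}$.

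By (16), $\|\mathsf K-\mathsf K_0\|_2^s\le MN^{-s(\eta'-\eta)}\le\tau_k^s$. Also $\mathsf K_0V$ and $V\mathsf K_0$ are orthogonal projectors, and $\|\mathsf K_0V\mathsf K_0-\mathsf K_0\|_2\le\tau_k$. It follows that

$$\|V\|_2\le1/\tau_k,\qquad\|\mathsf KV\|_2,\ \|V\mathsf K\|_2\le2,\qquad\|\mathsf KV\mathsf K-\mathsf K\|_2\le5\tau_k.\tag{18}$$

*The induction.* Define tensors $A_{l,m}$ by $A_{l,l+1}=A$ and

$$A_{l,m}(x)=A_{l,k}(x_{\le k},\mathcal J_k)\,U_k\,A_{k,m}(\mathcal I_k,x_{>k}),\qquad l<k<m.$$

The result does not depend on $k$, and $A_{0,d}=\widetilde A$. Write $A_{l,m}=A(1+E_{l,m})$. We show that $|E_{l,m}|_{l,m}\le e_h$ for blocks of level $h$. At level 0 the error is zero.

Let a block $(l,m)$ of level $h+1$ split at $k$. Put $X=K_kE_{l,k}$ and $Y=K_kE_{k,m}$. By (17), both $|X|_{l,k}$ and $|Y|_{k,m}$ are at most $Me_h$. Since $A(x)=A(x_{\le k},0)A(0,x_{>k})K_k(x)$, formula (15) shows that $K_k(1+E_{l,m})$ has the matrix $(\mathsf K+\mathsf X)V(\mathsf K+\mathsf Y)$. Thus $F=K_kE_{l,m}$ has the matrix

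$$\mathsf F=(\mathsf KV\mathsf K-\mathsf K)+\mathsf XV\mathsf K+\mathsf KV\mathsf Y+\mathsf XV\mathsf Y.$$

Split $c=(c',c'')$ at the cut. Then $F_c=D_{c'}\mathsf FD'_{c''}$, where $D_{c'}$ selects the rows $(a,c')$ and multiplies them by $(\pi_l(a)/\pi_k(a,c'))^\eta$, and $D'_{c''}$ acts similarly on the columns. Their norms are at most $\pi_k(c')^{-\eta}$ and $\pi_k(c'')^{-\eta}$. Moreover, $D_{c'}\mathsf X$ and $\mathsf YD'_{c''}$ are exactly the matrices in the definitions of $|X|_{l,k}$ and $|Y|_{k,m}$. Summing over $c',c''$ and using (18), we get

$$|F|_{l,m}\le5C_0^2\tau_k^s+4C_0Me_h+M^2e_h^2\tau_k^{-s}\le10C_0^2M^2e_h.$$

By (17), $|E_{l,m}|_{l,m}\le e_{h+1}$. At level $L$ we obtain $\|\widetilde A/A-1\|\le\varepsilon\delta$, and Corollary 2.1 applies. □

## 4. Application to integration over a cube

Under strong cancellation, the discretization error of a tensor-product rule also has to be controlled in the relative sense. We therefore treat integrals directly.

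Let $f$ have the form (2) on $[-1,1]^d$. In this section hats denote coefficients in the Chebyshev polynomials $T_m$. Assume that, for all $i$ and all $j>i$,

$$\sum_m(1+m)^4|\widehat\Phi_i(m)|\le\beta,\qquad\sum_{m,m'}(1+m)^4(1+m')^4|\widehat\Phi_{ij}(m,m')|\le\beta(j-i)^{-\alpha}.\tag{19}$$

Let $v_k$ be any nonzero complex functions in $L^1[-1,1]$, for example $e^{\mathrm i\omega_kt}$ with arbitrary frequencies. With independent standard complex Gaussian variables $z_{k,m}$, put

$$w_k=v_k\Big(1+\sigma\sum_{m\ge0}\frac{z_{k,m}T_m}{(1+m)^2}\Big),\qquad I(f)=\int_{[-1,1]^d}f(x)\prod_kw_k(x_k)\,dx .$$

**Theorem 4.1.** *Let (19) hold with $\alpha>2$. A deterministic algorithm using at most $(d/\varepsilon\delta)^C$ values of $f$ and operations, $C=C(\alpha,\beta,\sigma)$, constructs a train $\tilde f$ with polynomial carriages such that, for every choice of the $v_k$,*

$$\mathbb P\{|I(\tilde f)-I(f)|<\varepsilon|I(f)|\}\ge1-\delta.$$

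The number $I(\tilde f)$ is then computed in polynomial time from the one-dimensional moments $\int T_mw_k$.

**Proof.** *The analogue of Theorem 2.1.* Write $T_a=\prod_iT_{a_i}(x_i)$. We claim that, for some $\rho=\rho(\sigma)\ge1$,

$$\mathbb E\left|\frac{I(fT_a)}{I(f)}\right|\le\omega(a):=\prod_{i\in\operatorname{supp}a}\rho(1+a_i)^2.\tag{20}$$

For a sequence $y=(y_m)$ in a complex Hilbert space put

$$|y|^2=\sum_m(1+m)^{-4}\|y_m\|^2,\qquad y(z)=y_0+\sigma\sum_m(1+m)^{-2}z_my_m .$$

The covariance of $y(z)$ has eigenvalues $\gamma_j$ with sum $\sigma^2|y|^2$. In its eigenbasis, $\|y(z)\|^2\ge\sum_j\gamma_j|z'_j+c_j|^2$ with standard complex Gaussian $z'_j$ and constants $c_j$. The function $t^{-3/4}$ is convex, and $\sup_c\mathbb E|z'_j+c|^{-3/2}$ is finite. Hence $\mathbb E\|y(z)\|^{-3/2}\le C(\sigma|y|)^{-3/2}$.

For a second sequence $y'$, equivalence of Gaussian moments gives $\mathbb E\|y'(z)\|^3\le C(1+\sigma)^3|y'|^3$. By Hölder's inequality,

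$$\mathbb E\frac{\|y'(z)\|}{\|y(z)\|}\le C_\sigma\frac{|y'|}{|y|}\qquad(y\ne0).\tag{21}$$

Start from the measure $f\prod_kv_k\,dx$, and integrate out the coordinates outside $\operatorname{supp}a$ against their random factors. The resulting measure $\nu$ is nonzero almost surely, because at each step one of its moments is a nondegenerate Gaussian variable. The same argument gives $I(f)\ne0$ almost surely.

Condition on $\nu$ and apply (21) to the coordinates of $\operatorname{supp}a$ in turn. After each step, $|y|$ and $|y'|$ are norms, in a larger Hilbert space, of vectors that depend in the same way on the Gaussian variables of the next coordinate. We end with $C_\sigma^{|a|}$ times the ratio of the weighted $\ell^2$ norms of the moment arrays of $T_a\nu$ and $\nu$. In one coordinate, multiplication by $T_j$ maps moments $y_m$ to $(y_{m+j}+y_{|m-j|})/2$. This map has norm at most $2(1+j)^2$ with respect to $|\cdot|$, and (20) follows.

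*The train.* Fix $0<\eta<\min(1,\alpha-2)$ and redefine

$$\lambda_k(a)=\prod_{i\in\operatorname{supp}a,\ i\le k}\big((1+a_i)(k+1-i)\big)^\eta,\qquad\|F\|_k=\sum_a\omega(a)\lambda_k(a)|\widehat F(a)|.$$

These norms increase with $k$. They are submultiplicative, since $2T_mT_{m'}=T_{m+m'}+T_{|m-m'|}$, and setting a variable to zero does not increase them. As in (12), there are $\mathcal O(N^{2/\eta})$ multi-indices $(a_1,\dots,a_k)$ with $\lambda_k(a)\le N$.

Normalize $f(0)=1$, and define $g_k$ and $K_k$ as in Section 3.1 with $t_0=0$. By (19),

$$\|K_k^{\pm1}\|_k\le\exp\Big(4\rho^2\beta\sum_{i\le k<j}(k+1-i)^\eta(j-i)^{-\alpha}\Big)\le M,$$

where $M$ does not depend on $d$. Use (9) with $\zeta=\varepsilon\delta$, and let $P_k$ delete the Chebyshev terms with $\lambda_k(a)>N_k$.

For polynomials $\tilde g_k(x_{\le k})$, formula (7) defines a train $\tilde f$. Its carriage entry $G_k(a,x_k,b)$ is the coefficient of $T_a(x_{\le k-1})$ in $\tilde g_kT_b$, with $b=0$ when $k=d$. Relations (10) and (11) hold as before. So Lemma 3.1 gives $\|\tilde f/f-1\|_0\le\varepsilon\delta$, provided that

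$$\|\tilde g_k/g_k-1\|_0\le e_0.\tag{22}$$

The error bound of the theorem then follows from (20) and Markov's inequality.

*Sampling.* We obtain (22) by sparse-grid interpolation [17]. Let $H_0$ be evaluation at 1. For $l\ge1$ let $H_l$ be interpolation at the Clenshaw–Curtis nodes $\cos(\pi j/2^{l-1})$, $0\le j\le2^{l-1}$. Each $H_l$ maps $T_m$ to some $T_{m'}$ with $m'\le m$. Let $l(m)\le m$ be the first level that reproduces $T_m$; all higher levels reproduce it too. With $H_{-1}=0$, put

$$\mathcal H=\sum_{l\in\mathcal L}\bigotimes_{i=1}^k(H_{l_i}-H_{l_i-1}),\qquad\mathcal L=\{(l(a_1),\dots,l(a_k)):\lambda_k(a)\le N\}.$$

The set $\mathcal L$ is downward closed, so $\mathcal HT_a=T_a$ whenever $\lambda_k(a)\le N$. For every $a$ we have $\|\mathcal HT_a\|_0\le\omega(a)\prod_i(2a_i+1)$. Therefore

$$\|\mathcal Hg_k-g_k\|_0\le2N^{-1}\|g_k\|'_k,$$

where $\|\cdot\|'_k$ is $\|\cdot\|_k$ with an extra factor $2(1+a_i)$ for each $i\in\operatorname{supp}a$.

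This norm is again submultiplicative. The exponent of $g_k$ involves only the interactions of the $k$th variable, so (19) gives $\|g_k^{\pm1}\|'_k\le M'$ with $M'$ independent of $d$. Thus $\tilde g_k=\mathcal Hg_k$ satisfies (22) for $N=2M'^2/e_0$. The operator $\mathcal H$ uses $\mathcal O(N^{2/\eta})$ tensor grids, each with at most $\prod_i(1+a_i)^2\le N^{2/\eta}$ points. Hence the ranks, the degrees and the number of operations are all polynomial in $d/\varepsilon\delta$. □

## 5. Lower bounds

Theorem 3.2 excludes a small set of weights, requires $\alpha>2$ for its polynomial bound, and uses the data nonlinearly. We examine these three features in turn.

**Theorem 5.1.** *Let $n=2$.*

(a) *Fix $\beta,\kappa>0$. For the weights $w_k=(1,-1)$, it is NP-hard to compute (1) with relative error $1/2$ for tensors (2) with $J_{ij}\le\beta e^{-\kappa(j-i)}$.*

(b) *Fix $0<\alpha<2$, $\beta>0$ and $\sigma$. Suppose that a randomized polynomial-time algorithm, given any interactions satisfying (3) and the phases, finds $\log|Z(A)|$ to within 1 with probability at least $3/4$ over the phases and its own random choices. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

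(c) *Consider a rule $Q(A)=\sum_{j=1}^Nc_jA(x^j)$ whose nodes and coefficients may be random and may depend on the phases, but not on $A$. Suppose that $|Q(A)-Z(A)|\le|Z(A)|/2$ with probability at least $3/4$ for each rank-one tensor with entries of modulus 1. Then $N\ge e^{c\sqrt d}$ for large $d$, with an absolute constant $c>0$.*

**Proof.** (a) Valiant [20] constructs from a Boolean formula, in polynomial time, an $m\times m$ matrix $g$ with entries in $\{-1,0,1,2,3\}$ whose permanent is a positive multiple of the number of satisfying assignments. Take $d=2m$ and

$$A(x)=\prod_{i,j=1}^m(1+hg_{ij}x_ix_{m+j}).$$

Choose a rational $0<h\le4^{-m^2}/10$ of polynomial bit length, small enough for the decay condition to hold. Expand the product over sets of edges $(i,m+j)$. The weights annihilate every set that leaves a vertex uncovered, and the covers with the fewest edges are the perfect matchings. Hence (1) equals $h^m(\operatorname{per}g+\theta)$ with $|\theta|\le h4^{m^2}\le1/10$. An approximation with relative error $1/2$ decides whether $\operatorname{per}g=0$.

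(b) Given a graph on $m$ vertices, represent each vertex by a group of $q$ consecutive indices, so that $d=mq$. Choose a rational $J\in[\beta d^{-\alpha}/2,\beta d^{-\alpha}]$. If the groups of $i$ and $j$ are joined by an edge, put $\Phi_{ij}=J\cdot\mathbf 1[x_i\ne x_j]$. Within each group put $\Phi_{i,i+1}=-\Lambda\cdot\mathbf 1[x_i\ne x_{i+1}]$. All other terms are zero, so (3) holds.

Let $W$ agree with $A$ on the multi-indices that are constant on every group, and vanish elsewhere. Its nonzero entries correspond to cuts of the graph. The largest is $e^{Jq^2c_*}$, where $c_*$ is the size of a maximum cut. Thus $|Z(W)|\le2^me^{Jq^2c_*}$.

One largest entry is selected by a product $F$ of $m$ indicators, one for each group, and $\|F\|\le(1+\rho)^m$. By Theorem 2.1 with $s=1/2$, with probability at least $9/10$,

$$|Z(W)|\ge e^{Jq^2c_*}\big(10(1+\rho)^m\big)^{-2}.$$

Also $|Z(A-W)|\le2^de^{\beta d^2-\Lambda}$, which is less than half of this bound for some $\Lambda$ polynomial in $d$. Then $\log|Z(A)|=Jq^2c_*+\mathcal O(m)$. Since $Jq^2\ge\beta q^{2-\alpha}m^{-\alpha}/2$, a value of $q$ polynomial in $m$ lets us recover $c_*$ by rounding. This solves the maximum cut problem with probability at least $0.65$.

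(c) Take $A(x)=\prod_kz_k^{x_k}$ with independent $z_k$ uniform on the unit circle. By averaging, we can fix the phases, nodes and coefficients so that the rule succeeds with probability at least $3/4$ over $z$. Merge repeated nodes and put $c_*=\max|c_j|>0$.

The polynomial $Q(z)$ is affine in each variable. Jensen's formula $\mathbb E\log|a+bz_k|=\log\max(|a|,|b|)$, applied to the variables in turn, gives $\mathbb E\log|Q|\ge\log c_*$. On the other hand, $|Q|\le Nc_*$. By Markov's inequality, $\log|Q|$ lies in a fixed interval of length $2\log N$ with probability at least $1/2$. So $\log|Z(A)|$ lies in a fixed interval of length $2\log N+\log3$ with probability at least $1/4$.

But $\log|Z(A)|$ is a sum of $d$ independent copies of $\log|1+z_1|$, which has positive variance and a finite third moment. By the Berry–Esseen theorem, the last probability is $\mathcal O((1+\log N)/\sqrt d)$. □

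Part (c) covers Monte Carlo, quasi-Monte Carlo and non-adaptive sparse grids. It also covers importance sampling from $|A|$, since $|A|\equiv1$ there.

## 6. Conclusions and future work

For complex chains whose interactions decay as $|i-j|^{-\alpha}$ with $\alpha>2$, a train of polynomial rank built from function values gives oscillatory sums and integrals with high relative accuracy, once the weights are randomly perturbed. Two facts account for this. First, multiplying the integrand by $1+F$, with $\|F\|$ small, changes most sums by a small relative amount however strong the cancellation is (Theorem 2.1). Second, the errors of the cross approximations above have exactly this form (Theorems 3.1 and 3.3).

Several questions remain. Our constants include the factor $n^{t_0}$ and are far too large to predict practical ranks; we report no numerical experiments. It would be valuable to prove similar bounds for index sets chosen adaptively by *maxvol*, and for black-box integrands with zeros, such as the determinants in [10]. We do not know whether Theorem 3.3 holds for $2<\alpha\le4$, or whether the quasi-polynomial cost at $\alpha=2$ can be made polynomial. Finally, we have allowed errors in the entries but not in the arithmetic, and a floating-point analysis of Algorithm 1 is still needed.
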